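# Almost Everywhere Divergence of an Iterative Algorithm for Quadratic Minimization and a Sharp Condition on Its Relaxation Parameters

Claude

*Autonomous unpublished manuscript*

The algorithm of Liu, Gu and Su for quadratic minimization over a fixed point set converges in norm whenever its steps $\alpha_n$ tend to zero and are not summable, however its relaxation parameters $\beta_n$ move in an interval $[a,b]\subset(0,1)$. This paper shows that, in $L^2$, such freedom is incompatible with almost everywhere convergence. For every such step sequence and all $a<b$, there are bounded data and an order preserving mapping, nonexpansive in every $L^p$, for which a residual set of relaxation sequences gives divergence almost everywhere.

Suppose further that $1/\alpha_n$ has bounded increments, the mapping preserves order, the quadratic form is given by a multiplication operator, and the iterates are dominated. Then the pointwise upper and lower limits are bounded by the solutions of two asymmetric least squares problems, and an example attains both bounds. In this setting the condition $|\beta_{n+1}-\beta_n|=O(\alpha_n)$ restores almost everywhere convergence, and it cannot be weakened by any factor tending to infinity.

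## 1. Introduction and Preliminaries

Let $T$ be a nonexpansive mapping of a real Hilbert space $H$ with nonempty fixed point set $C$. Let $u\in H$, and let $A$ be bounded and self-adjoint with $A\ge\gamma I$, $\gamma>0$. The problem

$$\min_{x\in C}\ \tfrac12\langle Ax,x\rangle-\langle x,u\rangle \tag{1.1}$$

has exactly one solution $x^*$. Xu [2] (see also [3]) approximated it by $x_{n+1}=(I-\alpha_nA)Tx_n+\alpha_nu$, which is Halpern's iteration when $A=I$. The steps $\alpha_n\in(0,1)$ must satisfy

$$\lim_{n\to\infty}\alpha_n=0, \tag{$C_1$}$$

$$\sum_n\alpha_n=\infty, \tag{$C_2$}$$

and a condition on $\alpha_{n+1}-\alpha_n$. Liu, Gu and Su [1] inserted a relaxation step:

$$x_{n+1}=(I-\alpha_nA)y_n+\alpha_nu,\qquad y_n=\beta_nx_n+(1-\beta_n)Tx_n. \tag{1.2}$$

They obtained $x_n\to x^*$ from $(C_1)$, $(C_2)$ and $0<a\le\beta_n\le b<1$ alone, so that neither sequence has to vary regularly. For $A=I$ and constant $\beta_n$ this goes back to [4, 5].

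When $H=L^2(\Omega,\mu)$, one would also like the computed values $x_n(\omega)$ to converge. This is a question of ergodic theory. For linear $T$, Halpern's iteration with $\alpha_n=1/(n+2)$ and $x_0=u$ produces the ergodic averages, which converge almost everywhere (a.e.) if $T$ is a positive contraction, by Akcoglu's theorem [6]. For nonlinear order preserving mappings, Krengel [7] showed that Cesàro means may fail to converge a.e. Lin and Wittmann [8] and Wittmann [9] proved pointwise theorems for recursively defined averages of certain order preserving mappings on $L^1$. These are the closest earlier results, and they do not involve variable relaxation.

Our aim is to decide how much of the freedom gained in [1] survives pointwise. On a probability space, call a possibly nonlinear mapping of $L^2$ *Markov* if it preserves order and integrals, fixes the constants, and is nonexpansive in the $L^p$ norm for all $1\le p\le\infty$. Theorem 2.1 shows that no step sequence makes the theorem of [1] true pointwise, even for Markov mappings, bounded data and $A=I$.

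Sharper results hold under the condition

$$\sup_n\left|\frac1{\alpha_{n+1}}-\frac1{\alpha_n}\right|<\infty. \tag{R}$$

It implies $(C_2)$ and covers $\alpha_n=(n+2)^{-s}$, $0<s\le1$. Under (R), for order preserving $T$, multiplication operators $A$ and dominated iterates, Theorem 2.2 bounds the pointwise oscillation and removes it when $\beta_n$ varies slowly. Corollary 2.3 shows that both assertions are sharp. Corollary 2.4 shows that, under (R), the divergence in Theorem 2.1 cannot occur for a linear Markov mapping.

From now on $H$ is a real $L^2$ space over a $\sigma$-finite measure, and inequalities between functions hold a.e. A sequence is *dominated* if $\sup_n|x_n|\in H$. We assume $0\le a\le\beta_n\le b<1$, write $P_C$ for the metric projection, and put

$$h_n=1-\beta_n,\quad h_-=1-b,\quad h_+=1-a,\quad S_n=\beta_nI+h_nT,\quad S=bI+h_-T.$$

**Lemma 1.1** (see [1]). *Let $A=I$ and $a>0$, and assume $(C_1)$, $(C_2)$. If $T$ is a nonexpansive mapping of a Banach space and has a fixed point, then (1.2) satisfies $\|x_n-Tx_n\|\to0$. In a Hilbert space, $\|x_n-x^*\|\to0$.*

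The first assertion is (2.14) of [1], whose derivation uses no inner product.

**Lemma 1.2** (see [10]). *If $T$ is nonexpansive on $H$, $x_n\rightharpoonup x$ and $\|x_n-Tx_n\|\to0$, then $Tx=x$.*

**Lemma 1.3.** *Let $T$ be order preserving and nonexpansive on $H$, with $C\neq\emptyset$.*

(i) *$\|(Tx-Ty)^+\|\le\|(x-y)^+\|$.*

(ii) *If $T0=0$, $w,e\ge0$ and $Tw\ge w-e$, then $\|Tw+e-w\|^2\le2\|w\|\|e\|+\|e\|^2$.*

(iii) *$P_C$ preserves order.*

*Proof.* For (i), use $(Tx-Ty)^+\le T(x\vee y)-Ty$. For (ii), put $d=Tw+e-w\ge0$. Then $\|w\|^2+\|d\|^2\le\|w+d\|^2\le(\|w\|+\|e\|)^2$.

If $p,q\in C$, then $T(p\vee q)\ge p\vee q$. Translating $p$ to $0$ and using (ii) gives $p\vee q\in C$. Symmetrically, $p\wedge q\in C$. Now let $v\le v'$, $p=P_Cv$, $q=P_Cv'$ and $d=(p-q)^+$. Since $p-d$ and $q+d$ lie in $C$, we have $\langle v-p,d\rangle\ge0\ge\langle v'-q,d\rangle$. Hence $\|d\|^2\le\langle v-v',d\rangle\le0$. □

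The next lemma plays the role of Hopf's maximal ergodic lemma. The quadratic weights in its proof resemble those used for residual estimates of Halpern's iteration [11].

**Lemma 1.4.** *Let $T$ be as in Lemma 1.3, with $T0=0$. Let $k_n$ be positive integers with $k_{n+1}\le k_n+1$, and put $\delta_n=2h_n/(h_-k_n)$. Suppose that $v,\xi_n\in H$, $\xi_m=0$, and that for $n\ge m$ the inequality*

$$\xi_{n+1}+\delta_n(\xi_{n+1}-v)\le S_n\xi_n \tag{1.3}$$

*holds on $\{\xi_{n+1}>0\}$. Then $W=\sup_{n\ge m}\xi_n$ belongs to $H$, and $\|W\|^2\le2\langle v,W\rangle$.*

*Proof.* The conclusion gives $\|W\|\le2\|v\|$, so by monotone convergence it suffices to treat finitely many $\xi_n$. Let $q$ be the largest $k_n$ involved. Consider the system

$$w_k=W\wedge\left(w_{k+1}\vee\frac{kSw_{k-1}+2v}{k+2}\right),\qquad1\le k\le q,$$

where $w_0=w_1$ and $w_{q+1}=0$. The right side defines a continuous order preserving self-map of $[0,W]^q$. Its iterates from $0$ increase to a solution, and $w_1\ge\dots\ge w_q\ge0$. Put

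$$d_k=w_k-w_{k+1},\qquad g_k=w_k-Sw_{k-1}+\tfrac2k(w_k-v).$$

Then

$$g_k\ge0\ \text{ on }\{w_k<W\},\qquad g_k\le0\ \text{ on }\{d_k>0\}. \tag{1.4}$$

First we show by induction that $\xi_{n+1}\le w_{k_n}$. Write $k=k_n$ and $\theta=h_n/h_-\ge1$. We have $\xi_n\le w_{k-1}$, either because $n=m$ or because $k-1\le k_{n-1}$. At a point where $\xi_{n+1}>w_k$, both (1.3) and $g_k\ge0$ hold. Since $S_n=I-\theta(I-S)$, at that point

$$w_k+\delta_n(w_k-v)-S_nw_{k-1}=\theta g_k+(\theta-1)d_{k-1}\ge0.$$

As $S_nw_{k-1}\ge S_n\xi_n$, this contradicts (1.3). The induction is complete, and therefore $w_1=W$.

Next let $\phi(x)=\|x\|^2-2\langle v,x\rangle$. For $1\le k<q$, (1.4) gives $\langle g_k-g_{k+1},d_k\rangle\le0$. Multiply by $k(k+1)$ and use $\|Sw_{k-1}-Sw_k\|\le\|d_{k-1}\|$ to obtain

$$\begin{aligned}\phi(w_k)-\phi(w_{k+1})&\le k(k+1)\|d_{k-1}\|\|d_k\|-(k^2+3k+1)\|d_k\|^2\\&\le\tfrac12k^2\|d_{k-1}\|^2-\tfrac12(k+1)^2\|d_k\|^2.\end{aligned}$$

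Likewise, $\langle g_q,w_q\rangle\le0$ and $\|Sw_{q-1}\|\le\|w_q\|+\|d_{q-1}\|$ give

$$\phi(w_q)\le q\|d_{q-1}\|\|w_q\|-\|w_q\|^2\le\tfrac12q^2\|d_{q-1}\|^2.$$

Since $d_0=0$, summation yields $\phi(W)\le0$. □

**Lemma 1.5.** *Let $T$ be as in Lemma 1.3, and let $k_n,\delta_n$ be as in Lemma 1.4, with $k_n\to\infty$. If $v,x_n\in H$ and $x_{n+1}+\delta_n(x_{n+1}-v)\le S_nx_n$ for all large $n$, then $\limsup_nx_n\le P_Cv$.*

*Proof.* Translate so that $P_Cv=0$. For large $m$, define $\xi_n$ by $\xi_m=0$ and equality everywhere in (1.3), and put $W_m=\sup_{n\ge m}\xi_n$. By Lemma 1.3(i),

$$\|(x_{n+1}-\xi_{n+1})^+\|\le(1+2/k_n)^{-1}\|(x_n-\xi_n)^+\|.$$

Since $k_n\le n+O(1)$, these norms are $O(n^{-2})$. Thus $(x_n-\xi_n)^+\to0$ a.e., and $\limsup_nx_n\le W_m$.

Put $e_m=2v^+/\min_{n\ge m}k_n$. Wherever $\xi_{n+1}>0$,

$$\xi_{n+1}\le W_m-\frac{h_n}{h_-}(W_m-SW_m-e_m).$$

Taking the supremum over $n$ shows that $SW_m\ge W_m-e_m$ on $\{W_m>0\}$. Elsewhere this holds because $SW_m\ge0$. As $\|W_m\|\le2\|v\|$, Lemma 1.3(ii) gives $\|SW_m-W_m\|\to0$.

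By Lemma 1.2, all weak cluster points of $\{W_m\}$ lie in $C$. Hence $\limsup_m\langle v,W_m\rangle\le0$, and Lemma 1.4 gives $\|W_m\|\to0$. □

The last lemma supplies the only nonlinear ingredient of the counterexample.

**Lemma 1.6.** *Let $\sigma,\sigma'$ be measure preserving involutions of a probability space, let $\pi=\sigma'\circ\sigma$, and let $\eta>0$. There is a Markov mapping $U$ such that $|Ux-x\circ\pi|\le2\eta$ for all $x$, and $Ux=x$ whenever $|x-x\circ\sigma|\le\eta$ and $|x-x\circ\sigma'|\le\eta$.*

*Proof.* Let $R_\sigma x$ be the pointwise median of $x\circ\sigma-\eta$, $x$ and $x\circ\sigma+\eta$. On the pair $(s,t)=(x(\omega),x(\sigma\omega))$ it acts as the identity if $|s-t|\le\eta$, and as $(s,t)\mapsto(t\pm\eta,s\mp\eta)$ if $\pm(s-t)\ge\eta$.

This planar map is continuous and piecewise affine, with permutation matrices as derivatives. So it preserves order and is nonexpansive in every $\ell^p$ norm. It also preserves $s+t$. Integration shows that $R_\sigma$ is Markov. Take $U=R_\sigma R_{\sigma'}$. □

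## 2. Main Results

Give $[a,b]^{\mathbb N}$ the product topology, and put

$$c=\frac{h_+-h_-}{h_++h_-}=\frac{b-a}{2-a-b}.$$

**Theorem 2.1.** *Let $A=I$ and $0<a<b<1$, and let $\{\alpha_n\}$ satisfy $(C_1)$, $(C_2)$.*

(i) *There are a probability space, a Markov mapping $T$, a bounded function $u$ and a residual set of sequences $\{\beta_n\}\in[a,b]^{\mathbb N}$ for which (1.2) diverges a.e., for every bounded $x_0$.*

(ii) *Suppose that (R) holds, and let $0<L_n\to\infty$. Then $T$, $u$ and $\{\beta_n\}\subset[a,b]$ can be chosen so that $|u|=1$, $u\perp C$ (hence $x^*=0$), $|\beta_{n+1}-\beta_n|\le L_n\alpha_n$ for all $n$, and, for every bounded $x_0$,*

$$\limsup_{n\to\infty}x_n\ge c,\qquad\liminf_{n\to\infty}x_n\le-c\quad\text{a.e.} \tag{2.1}$$

The main construction superposes infinitely many linear systems driven by the same sign $u$. Each produces large values while depending very little on that sign. Lemma 1.6 then makes each system invisible to all the faster ones.

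*Proof.* We use the following linear formula. Let $\pi$ preserve the measure and let $0<\lambda\le1$. Algorithm (1.2) for the mapping $x\mapsto(1-\lambda)x+\lambda x\circ\pi$, started from $0$ at time $m$, produces

$$\tilde x_n(\omega)=\sum_{k=m}^{n-1}p_{n,k}\,\mathbb E\,u(\pi^{Y_{k,n}}\omega),\qquad p_{n,k}=\alpha_k\prod_{k<i<n}(1-\alpha_i). \tag{2.2}$$

Here $Y_{k,n}$ is a sum of independent Bernoulli variables with means $\lambda h_i$, $k<i<n$.

*Step 1: choice of windows.* Fix $R\ge1$. For each $q$, let $[m,m+N)$ be a shortest interval of integers in $[q,\infty)$ on which $\sum\alpha_n\ge R$. Then $m,N\to\infty$ as $q\to\infty$. By minimality, any $N$ consecutive steps beyond $q$ have sum at most $R+1$.

Let $\nu_q$ be the measure on $[0,2]$ with mass $\alpha_{m+i}$ at $i/N$, $0\le i<2N$. Its total mass is at most $2R+2$, and every weak limit point $\nu$ satisfies $\nu[0,1]\ge R$.

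If (R) holds with bound $L$, then $|\log\alpha_{n+1}-\log\alpha_n|\le L(\alpha_n+\alpha_{n+1})$. Thus $N\alpha_n$ stays between two positive constants, independent of $q$, for $m\le n<m+2N$. In particular, under (R) no limit point has an atom.

*Step 2: some limit point, for some $R$, has an atom.* Here a linear example suffices, by the classical argument for moving averages (compare [12]).

Along a subsequence there are intervals $[j-l,j)$, with $l=o(N)$, on which $\sum\alpha_k$ is bounded below. The next $N$ steps have sum at most $R+1$. So there is $\kappa>0$ such that, for large $q$ in the subsequence,

$$\sum_{j-l\le k<j}p_{n,k}\ge2\kappa\qquad(j\le n\le j+N).$$

Let $M=\lfloor h_-N\rfloor$, and let $E\subset\mathbb Z/M\mathbb Z$ be the arc of radius $l+1+\sqrt N$ about $0$. Its normalized measure tends to zero. For any $\{\beta_n\}$ and any $\theta\in\mathbb Z/M\mathbb Z$, some $n\in[j,j+N]$ puts $\theta+\sum_{j\le i<n}h_i$ within $1$ of a multiple of $M$. With $\lambda=1$, Chebyshev's inequality gives $\mathbb P(\theta+Y_{k,n}\in E)\ge1/2$ for $j-l\le k<j$.

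Take infinitely many of these cyclic groups, with arcs whose measures have sum less than $\kappa$. On their product, let $\pi$ add $1$ to each coordinate, let $Tx=x\circ\pi$, and let $u$ be the indicator that some coordinate lies in its arc.

The contribution of $x_0$ tends uniformly to zero, so (2.2) gives $\limsup x_n\ge\kappa$. On the other hand, $x^*=P_Cu$ is a conditional expectation, and it is at most the sum of the measures of the arcs. By Lemma 1.1, $\liminf x_n\le x^*<\kappa$. This proves (i) in this case.

*Step 3: a finite linear system.* From now on no limit point has an atom. We claim the following.

For each $\varepsilon\in(0,1)$ there are a finite set $Z$, a subset $E$ with $|E|\ge h_-|Z|/5$, a permutation $\pi$ of $\{\pm1\}\times Z$, and a constant $\Lambda$ such that, with $u$ the first coordinate:

* **(P1)** The mean of $u$ over each cycle of $\pi$ has modulus less than $\varepsilon$.

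Moreover, there are $m<m'$, $\lambda\in(0,1]$ and $\beta_m,\dots,\beta_{m'}\in[a,b]$, with $m$ as large and $\lambda$ as small as desired, such that $\lambda(m'-m)\le\Lambda$ and, with $\tilde x_n$ given by (2.2):

* **(P2)** $|\tilde x_n(1,z)-\tilde x_n(-1,z)|<\varepsilon$ for $z\in Z$ and $m\le n\le m'$.
* **(P3)** For each $\omega\in\{\pm1\}\times E$ and each choice of sign, some $n\in[m,m']$ satisfies $\pm\tilde x_n(\omega)>c-\varepsilon$ and $\prod_{m\le i<n}(1-\alpha_i)<\varepsilon$.
* **(P4)** $\beta_m=\beta_{m'}=a$. If (R) holds, then $|\beta_{n+1}-\beta_n|\le\Lambda\alpha_n$ for $m\le n<m'$.

To prove the claim, take $R$ with $e^{-R}<\varepsilon/4$ and pass to a subsequence with $\nu_q\to\nu$. The function $F(s)=\exp\nu[0,s]$ is continuous. Choose $J$ so large that $F$ increases by less than $\varepsilon/8$ on every interval of length $2/(Jh_-)$. Divide $[0,2)$ into equal consecutive intervals $B_1,\dots,B_J$. Let $Q$ be a large even integer and put $\ell_j=Q^{-j}$.

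Let $\chi_j$ be a periodic function that alternately equals $1$ on an interval of length $\ell_j/h_-$ and $-1$ on an interval of length $\ell_j/h_+$. Its mean is $c$. Obtain $\chi_j^\flat$ by changing its value to $-1$ on the last fraction $2/Q$ of each positive interval. The mean of $\chi_j^\flat$ is at least $c-4/Q$. By averaging over translations, we may translate both functions so that

$$\int_{B_j}\chi_j^\flat\,dF\ge(c-4/Q)\int_{B_j}dF. \tag{2.3}$$

On $B_j$ put $h=h_-$ where $\chi_j=1$, and $h=h_+$ where $\chi_j=-1$. Define

$$t(s)=\int_0^sh,\qquad D=t(2),\qquad I_j=t(B_j).$$

On $I_j$, the function $\chi_j\circ t^{-1}$ is the restriction of a square wave $\psi_j$ that changes sign at intervals of length $\ell_j$. For $\theta\in\mathbb R/D\mathbb Z$ and $\zeta\in\{\pm1\}^J$, set

$$u(\theta,\zeta)=\zeta_j\psi_j(\theta)\quad(\theta\in I_j),\qquad X(s;\theta,\zeta)=\frac1{F(s)}\int_0^su\bigl(\theta-t(s)+t(r),\zeta\bigr)\,dF(r).$$

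Changing one sign $\zeta_j$ changes the integrand on at most two intervals, each of length at most $2/(Jh_-)$. Therefore

$$\text{changing one coordinate of }\zeta\text{ changes }X\text{ by at most }\varepsilon/2. \tag{2.4}$$

Nevertheless, a small time shift compensates for all the signs at once. Put $\tau=\sum_{\zeta_i=-1}\ell_i<2/Q$, and fix $j$. The terms with $i<j$ are periods of $\psi_j$. The term with $i=j$, if present, reverses its sign. The remaining terms have a sum $\tau_j<2\ell_j/Q$. Thus $\zeta_j\psi_j(y+\tau)=\psi_j(y+\tau_j)$, and consequently

$$u(t(r)+\tau,\zeta)\ge\chi_j^\flat(r)$$

for all $r\in B_j$ except those within $2/(Qh_-)$ of its right endpoint. The total $dF$-measure of these exceptional intervals tends to zero as $Q\to\infty$.

Let $t(3/2)\le\theta<D$. For large $Q$, the equation $t(s)=\theta-\tau$ has a solution $s\in[1,2]$. Use (2.3) on the complete blocks in $[0,s]$; the incomplete block costs at most $\varepsilon/4$. Uniformly in $\theta$ and $\zeta$, as $Q\to\infty$,

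$$X(s;\theta,\zeta)\ge(c-4/Q)(1-e^{-R})-\varepsilon/4-o(1)>c-3\varepsilon/4. \tag{2.5}$$

Since $X$ is odd in $\zeta$, another $s\in[1,2]$ gives $X(s;\theta,\zeta)<-c+3\varepsilon/4$. Also, the mean of $u(\cdot,\zeta)$ has modulus at most $D^{-1}\sum_j\ell_j$, which is less than $\varepsilon/2$ for large $Q$. Fix $Q$ with all these properties.

Next we discretize. Restrict $\theta$ to the multiples of $D/M$, with $M$ large, and put $\pi(\theta,\zeta)=(\theta-D/M,\zeta)$. Take a Lipschitz function $\tilde h:[0,2]\to[h_-,h_+]$ that is close to $h$ in $L^1$ and equals $h_+$ at both ends. On a window from Step 1 put

$$m'=m+2N,\qquad\lambda=\frac M{DN},\qquad\beta_{m+i}=1-\tilde h(i/N).$$

Then $\lambda(m'-m)=2M/D$, and (P4) follows from Step 1 with $\Lambda$ independent of $q$.

The variable $(D/M)Y_{k,n}$ has variance at most $4/M$. Its mean differs from $t((n-m)/N)-t((k-m)/N)$ by at most $\|\tilde h-h\|_1+o(1)$ as $q\to\infty$. Furthermore,

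$$p_{n,k}=\frac{P_{k+1}-P_k}{P_n},\qquad P_n=\prod_{m\le i<n}(1-\alpha_i)^{-1},$$

and $P_{m+\lceil sN\rceil}\to F(s)$ uniformly. It follows that

$$|\tilde x_{m+\lceil sN\rceil}(\theta,\zeta)-X(s;\theta,\zeta)|<\varepsilon/4 \tag{2.6}$$

for all $s,\theta,\zeta$, provided that $\|\tilde h-h\|_1$ is small, $M$ is large, and then $q$ is large. Indeed, for a continuous function in place of $u(\cdot,\zeta)$, the error can be made uniformly small by Chebyshev's inequality and uniform continuity. The step function $u(\cdot,\zeta)$ lies between two continuous functions that are bounded by $1$ and differ only on short arcs around its jumps. Their integrals $X$ are uniformly close, because $F$ is continuous and $t'\ge h_-$.

Finally, pair $(\theta,\zeta)$ with the point obtained by reversing $\zeta_j$, where $\theta\in I_j$. The function $u$ takes both signs on each pair. So our finite space is identified with $\{\pm1\}\times Z$, where $Z$ is the set of pairs and $u$ is the first coordinate. Let $E$ consist of the pairs with $\theta\ge t(3/2)$. For large $M$ we have $|E|\ge h_-|Z|/5$ and (P1). Properties (P2) and (P3) follow from (2.4)–(2.6) and $F(1)\ge e^R$. The claim is proved.

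*Step 4: superposition.* Start with $\varepsilon_1=1/2$ and $m_0'=1$. Given $\varepsilon_k$, apply the claim and attach the index $k$ to the resulting objects. Choose them, and then $\eta_k>0$, so that

$$m_k>m_{k-1}',\qquad\lambda_km_{k-1}'\le2^{-k},\qquad(2\Lambda_k+4|Z_k|)\eta_k\le\varepsilon_k. \tag{2.7}$$

For (ii), also require $L_n\ge\Lambda_k$ for $n\ge m_k$. Put $\varepsilon_{k+1}=\eta_k$.

Let $\Omega=\{\pm1\}\times\prod_kZ_k$ carry the product of the uniform measures, and let $u$ be the first coordinate. Each $\pi_k$ acts on the coordinates $(u,z_k)$. Like any permutation of a finite set, it is a product of two involutions of that set. Let $U_k$ be the mapping of Lemma 1.6 for these involutions and $\eta=\eta_k$. Since $\sum\lambda_k\le1$,

$$T=I+\sum_k\lambda_k(U_k-I)$$

is a Markov mapping.

Let $O_k$ be the set of sequences in $[a,b]^{\mathbb N}$ for which (P2) and (P3) hold at stage $k$. It is nonempty and open, and it restricts only the coordinates in $[m_k,m_k']$. Hence the sequences lying in infinitely many $O_k$ form a dense $G_\delta$ set. This set contains the sequence that takes the values from the claim on each window and equals $a$ elsewhere. In case (ii), that sequence satisfies $|\beta_{n+1}-\beta_n|\le L_n\alpha_n$.

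Suppose $\{\beta_n\}\in O_k$, and let $\tilde x_n$ be the linear iterates of stage $k$. They are bounded by $1$ and depend only on $(u,z_k)$. For $i<k$, the involutions of stage $i$ leave $z_k$ unchanged. So (P2) and $\varepsilon_k\le\eta_i$ imply

$$U_i\tilde x_n=\tilde x_n\qquad(i<k).$$

Therefore

$$\bigl\|T\tilde x_n-(1-\lambda_k)\tilde x_n-\lambda_k\tilde x_n\circ\pi_k\bigr\|_\infty\le2\lambda_k\eta_k+2\sum_{i>k}\lambda_i.$$

As $T$ is nonexpansive in $L^\infty$, summing these errors and using (2.7) gives

$$\|x_n-\tilde x_n\|_\infty\le\|x_{m_k}\|_\infty\prod_{m_k\le i<n}(1-\alpha_i)+\varepsilon_k+2^{1-k}\qquad(m_k\le n\le m_k'). \tag{2.8}$$

Here $\|x_{m_k}\|_\infty\le\max\{1,\|x_0\|_\infty\}$.

The events $\{z_k\in E_k\}$ are independent and have probability at least $h_-/5$. Along any infinite set of indices, infinitely many of them occur almost surely. Thus (P3) and (2.8) prove (2.1) for every sequence lying in infinitely many $O_k$.

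It remains to show that $u\perp C$. If $Tx=x$, then

$$0=\sum_k\lambda_k\langle x-U_kx,x\rangle\ge\tfrac12\sum_k\lambda_k\|x-U_kx\|^2.$$

So $|x-x\circ\pi_k|\le2\eta_k$ for every $k$. Hence $x$ differs from its average over the cycles of $\pi_k$ by at most $4|Z_k|\eta_k\le\varepsilon_k$. By (P1), $|\langle u,x\rangle|\le\varepsilon_k(1+\|x\|)\to0$. □

We now show that this example is the worst possible. Let $A$ be multiplication by a bounded measurable function, also denoted by $A$, with $A\ge\gamma>0$. For $\rho,\rho'>0$ let $x^{\rho,\rho'}$ be the unique minimizer over $C$ of

$$f_{\rho,\rho'}(x)=\frac12\int\frac{\rho\,[(u-Ax)^+]^2+\rho'\,[(u-Ax)^-]^2}{A}\,d\mu.$$

This is an asymmetric least squares functional in the sense of Newey and Powell [13]. Note that $x^{1,1}=x^*$.

**Theorem 2.2.** *Let $A$ be such a multiplication operator, and let $T$ be order preserving and nonexpansive on $H$ with $C\ne\emptyset$. Assume $(C_1)$, (R) and $0\le a\le\beta_n\le b<1$. Suppose that the sequence (1.2) is dominated, which is automatic in each of the following cases:*

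* **(D1)** *$\limsup_n(1/\alpha_{n+1}-1/\alpha_n)<\gamma(1-b)/2$;*
* **(D2)** *$T$ is Markov, and $u$ and $x_0$ are bounded.*

(i) *With $\rho=(1-a)/(1-b)$,*

$$x^{1,\rho}\le\liminf_{n\to\infty}x_n\le\limsup_{n\to\infty}x_n\le x^{\rho,1}\quad\text{a.e.} \tag{2.9}$$

*In particular,*

$$\Bigl\|\limsup_{n\to\infty}|x_n-x^*|\Bigr\|\le\frac{b-a}{\gamma(1-b)}\,\|u-Ax^*\|. \tag{2.10}$$

(ii) *If $\sup_n(\beta_n-\beta_{n+1})/\alpha_n<\infty$, then $x_n\to x^*$ a.e.*

*Proof.* For any positive integers $k_n$ and all large $n$, algorithm (1.2) can be written as

$$x_{n+1}+\delta_n(x_{n+1}-v_n)=S_nx_n,$$

where $\delta_n=2h_n/(h_-k_n)$ and

$$v_n=x_{n+1}+\kappa_n(u-Ax_{n+1}),\qquad\kappa_n=\frac{h_-k_n\alpha_n}{2h_n(1-\alpha_nA)}. \tag{2.11}$$

First we check domination. Under (D2) it follows from

$$\|x_{n+1}\|_\infty\le(1-\gamma\alpha_n)\|x_n\|_\infty+\alpha_n\|u\|_\infty,$$

which holds for large $n$.

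Under (D1), translate a fixed point to $0$ and take $k_n=\lceil2/(h_-\gamma\alpha_n)\rceil$. For large $n$ we have $k_{n+1}\le k_n+1$ and $1/\gamma\le\kappa_n\le K_0$ for a constant $K_0$. Restart the algorithm from $0$ at a late time. For the restarted sequence, (2.11) gives $v_n\le K_0u^+$ on $\{x_{n+1}>0\}$, so Lemma 1.4 bounds it above by an element of $H$.

The distance between the restarted and original sequences contracts by $1-\gamma\alpha_n\le1-2/k_n$ at each step. It is therefore $O(n^{-2})$ and summable, and the original sequence is also bounded above in $H$. A lower bound follows on replacing $x_n$, $u$ and $T$ by $-x_n$, $-u$ and $x\mapsto-T(-x)$.

Next we prove a statement containing both (i) and (ii). Suppose that $0<r_n\to\infty$, that $\sup_n(r_{n+1}-r_n)<\infty$, and that

$$0<\rho'\le\liminf_n\frac{r_n\alpha_n}{h_n}\le\limsup_n\frac{r_n\alpha_n}{h_n}\le\rho<\infty.$$

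We show that

$$x^{\rho',\rho}\le\liminf_nx_n\le\limsup_nx_n\le x^{\rho,\rho'}. \tag{2.12}$$

Choose $K\ge\sup_n(r_{n+1}-r_n)$ so large that $\sigma=h_-/(2K)$ satisfies $0<\sigma\rho\|A\|\le1$. Put $k_n=\lceil r_n/K\rceil$. Then $k_n\to\infty$, $k_{n+1}\le k_n+1$, and the cluster values of $\kappa_n$ lie in $[\sigma\rho',\sigma\rho]$. The mapping

$$Vx=x-\sigma\nabla f_{\rho,\rho'}(x)=x+\sigma\rho(u-Ax)^+-\sigma\rho'(u-Ax)^-$$

acts pointwise, with slopes in $[0,1-\sigma\rho'\gamma]$. With $z=\limsup_nx_n\in H$, (2.11) therefore gives $\limsup_nv_n\le Vz$.

Apply Lemma 1.5 with $v=\sup_{n\ge m}v_n\in H$ and let $m\to\infty$. Dominated convergence and Lemma 1.3(iii) yield

$$z\le P_C\bigl(\limsup_nv_n\bigr)\le P_CVz.$$

The mapping $P_CV$ is an order preserving strict contraction with fixed point $x^{\rho,\rho'}$. Iterating the last inequality gives $z\le x^{\rho,\rho'}$. The lower bound in (2.12) follows by the change of signs used above.

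For (2.9), take $r_n=h_+/\alpha_n$ and $\rho'=1$. Since $\nabla f_{\rho,1}$ is $\gamma$-strongly monotone, the optimality conditions for $x^{\rho,1}$ and $x^*$ give

$$\gamma\|x^{\rho,1}-x^*\|\le(\rho-1)\|(u-Ax^*)^+\|.$$

In the same way, $\gamma\|x^{1,\rho}-x^*\|\le(\rho-1)\|(u-Ax^*)^-\|$. Squaring and adding proves (2.10).

For (ii), take $r_n=h_n/\alpha_n$ and $\rho=\rho'=1$ in (2.12). This is allowed because

$$r_{n+1}-r_n=h_{n+1}\left(\frac1{\alpha_{n+1}}-\frac1{\alpha_n}\right)+\frac{\beta_n-\beta_{n+1}}{\alpha_n}$$

is bounded above. □

**Corollary 2.3.** *Assume $(C_1)$, (R), $A=I$ and $0<a<b<1$.*

(i) *The example of Theorem 2.1(ii) attains both bounds in (2.9):*

$$\limsup_nx_n=x^{\rho,1}=c,\qquad\liminf_nx_n=x^{1,\rho}=-c\quad\text{a.e.}$$

(ii) *Let $\{L_n\}$ be positive and nondecreasing. Algorithm (1.2) converges a.e. for all Markov mappings, all bounded $u,x_0$ and all $\{\beta_n\}\subset[a,b]$ with $|\beta_{n+1}-\beta_n|\le L_n\alpha_n$ if and only if $\{L_n\}$ is bounded.*

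*Proof.* The constant $c$ belongs to $C$. Since $|u|=1$ and $\rho(1-c)=1+c$, we have $\nabla f_{\rho,1}(c)=-(1+c)u$, which is orthogonal to $C$. Hence $x^{\rho,1}=c$, and likewise $x^{1,\rho}=-c$. Now (2.1) and (2.9) give (i). Part (ii) combines Theorems 2.1(ii) and 2.2(ii). □

**Corollary 2.4.** *Assume $(C_1)$, (R) and $A=I$. If $T$ is a linear Markov mapping and $u,x_0$ are bounded, then $x_n\to x^*$ a.e. for every sequence $\{\beta_n\}\subset[a,b]\subset(0,1)$.*

*Proof.* The contribution of $x_0$ tends uniformly to zero, so take $x_0=0$. The map $u\mapsto x_n[u]$ is then linear and commutes with $T$. For bounded $g$, Lemma 1.1 in $L^\infty$ shows that

$$x_n[g-Tg]=x_n[g]-Tx_n[g]\to0$$

uniformly. Such functions $g-Tg$ are dense in $C^\perp$. Subtracting one of them from $u$ changes neither $x^*$ nor $\limsup_n|x_n-x^*|$, and it can make the right side of (2.10) arbitrarily small. □

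**Remark 2.5.** For $\alpha_n=1/(n+2)$, the condition in Corollary 2.3(ii) reads $\beta_{n+1}-\beta_n=O(1/n)$. It is the sharp uniform restriction on the speed of $\beta_n$, but it does not characterize individual sequences. For example, (2.10) applied to tails gives a.e. convergence in the setting of Theorem 2.2 whenever $\beta_n$ converges. A characterization of individual sequences is not obtained here, and the constant in (D1) is not claimed to be optimal.
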